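\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\topic}[1]{\smallskip\noindent{\bf #1:}}

\begin{document}

\title{SVM via Smoothing and Coordinate Ascent:\\
A Short Proof of the Nearly Linear Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the running time of hard-margin SVM and $\nu$-SVM on $n$ points in
$\R^d$. Jin, Huang and Li showed that both can be $(1-\e)$-approximated in
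$\tilde O(nd+n\sqrt{d/(\e\beta)})$ time, where $\beta$ is a lower bound on the
normalized optimum. Their argument adapts the analysis of a stochastic
primal-dual method. We give a short, self-contained proof in which there are no
dual iterates. The weights of the points are an explicit function of the
current direction, and this function is Lipschitz for an elementary reason.
Accelerated coordinate ascent therefore applies, and its convergence follows by
adding four estimates. One argument covers both variants and every feasible
$\nu$, with $O(n)$ time per iteration. It also gives the communication bound of
Jin, Huang and Li for distributed data.
\end{abstract}

\section{Introduction}

A Support Vector Machine (SVM) separates two classes of points by a hyperplane
of large margin. Hard-margin SVM~\cite{CV} requires every point to lie on the
correct side, while $\nu$-SVM~\cite{SSWB} charges a linear penalty for
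violations. Both are distance problems. The first asks for the distance between
the convex hulls of the classes, and the second for the distance between their
reduced convex hulls, in which no point may have weight above
$\nu$~\cite{BB,CB}.

Gilbert's algorithm approximates such a distance in a number of passes over the
data proportional to $1/\e$~\cite{GJ}. Jin, Huang and Li~\cite{JHL} obtained the
running time $\tilde O(n(d+\sqrt{d/(\e\beta)}))$ for both
variants.\footnote{$\tilde O$ hides factors polylogarithmic in $n$, $d$, $1/\e$
and $1/\beta$. As in~\cite{JHL}, operations on real numbers, including $\exp$
and $\log$, have unit cost. See Remark~\ref{rm:beta} for the meaning of
$\beta$.} They also showed that their algorithm, Saddle-SVC, needs little
communication when the points are spread over $k$ clients.

Saddle-SVC moves a direction and a weighting of the points together, with a
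momentum term on each side. Its analysis has four parts: a geometric min-max
argument, a perturbation bound for saddle points, a study of the KKT conditions
of a projection, and a convergence theorem. The last part carries most of the
difficulty. It is obtained by adapting the proof of Theorem~2.2 of Allen-Zhu,
Liao and Yuan~\cite{ALY}, which those authors describe as very technical, and
the adaptation is only sketched in~\cite{JHL}. We show that the running time
bound has a much more direct proof.

\subsection{Our Contributions}

\begin{enumerate}
\item \topic{A Short Proof} We prove the running time bound
\cite[Theorem~7]{JHL} as Theorem~\ref{thm:main}, with the same number of
iterations and the same time per iteration. Completing a square replaces the
min-max and perturbation arguments (Lemma~\ref{lm:gap}). The sum of
\eqref{eq:s1}--\eqref{eq:s4} replaces the primal-dual convergence theorem. The
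proof needs no minimax theorem, Lagrange multipliers, Bregman divergences or
Pinsker inequality. It quotes only Hoeffding's inequality, the fast
Walsh-Hadamard transform and linear time selection.

\item \topic{All Values of $\nu$} Hard-margin SVM is the case $\nu=1$ and needs
no separate treatment. An iteration takes $O(n)$ time for every feasible $\nu$,
whereas the projections in~\cite{JHL} take $O(n/\nu)$ or $O(n\log n)$ time. The
algorithm certifies its answer and does not have to know $\beta$.

\item \topic{Distributed SVM} The same proof gives communication cost
$\tilde O(k(d+\sqrt{d/(\e\beta)}))$, again for every feasible $\nu$
(Theorem~\ref{thm:comm}).
\end{enumerate}

Our iteration differs from Saddle-SVC. Since \cite[Theorem~6]{JHL} is a
statement about that particular iteration, Appendix~\ref{apd:saddle} proves it
as well. Nothing else in the paper depends on that appendix.

\subsection{Other Related Work}

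The closest work besides~\cite{JHL} is~\cite{ALY}. It introduced the idea of
applying a random Hadamard rotation~\cite{AC} before a coordinate method, which
we keep. For the minimum enclosing ball, it also gives a purely convex algorithm
whose analysis is simpler, but whose running time is worse by a factor of up to
$\sqrt d$. Our point is that for SVM one can drop the primal-dual method without
losing this factor.

The tools that we combine are known. Entropy smoothing is due to
Nesterov~\cite{Nes05}. Our iteration is a form of his accelerated coordinate
method~\cite{Nes12}, and we analyze it with the usual potential function
(see~\cite{AQRY,HR}). The view of an iteration as a mixing step followed by a
gradient step is taken from~\cite{Even}, and the sparse implementation from Lee
and Sidford~\cite{LS}. Smoothing has been combined with coordinate methods
in~\cite{FR,NS,ATFC,ST}. Capped exponential weights appear in soft margin
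boosting~\cite{WGR,SS}. Computing entropy projections by median search goes back
to Herbster and Warmuth~\cite{HW}. The ratio argument in
Lemma~\ref{lm:weights}(b) is familiar from the exponential mechanism~\cite{MT}.
We are not aware of an earlier derivation of the bound of~\cite{JHL} along these
lines.

Mirrokni et al.~\cite{MPVW} solve $\nu$-SVM by mirror descent, with a quadratic
dependence on the inverse of an additive error. For the hard margin with
additive error, other running times follow from variance reduction~\cite{CJST}
and from ball acceleration~\cite{CJJS,KOS}. These are better in some parameter
ranges and use more machinery.

\section{Formulate SVM as Smooth Maximization}

We are given points $x_1,\dots,x_n\in\R^d$ with labels $y_j\in\{\pm1\}$, scaled
so that $\|x_j\|\le1$. The $n_1\ge1$ positive points form the columns of $A$,
and the $n_2\ge1$ negative points form the columns of $B$.

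\begin{definition}[Hard-margin SVM]
Minimize $\frac12\|w\|^2$ over $(w,b)$ subject to $y_j(w^\T x_j-b)\ge1$ for all
$j$. Equivalently, find the widest slab that separates the two classes.
\end{definition}

\begin{definition}[$\nu$-SVM]
Let $1/\min(n_1,n_2)\le\nu\le1$. Minimize
$\frac12\|w\|^2-\rho+\frac\nu2\sum_j\delta_j$ over $(w,b,\rho,\delta)$ subject
to $y_j(w^\T x_j-b)\ge\rho-\delta_j$ and $\delta_j\ge0$ for all $j$.
\end{definition}

For hard-margin SVM we set $\nu=1$. Let $\calD_m$ be the set of probability
vectors in $\R^m$ with all entries at most $\nu$, and let
$\calD=\calD_{n_1}\times\calD_{n_2}$. Put $X=[A,-B]$ and write $X_i$ for its
$i$th row. For $p=(\eta,\xi)\in\calD$ we have $Xp=A\eta-B\xi$ and $\|Xp\|\le2$.
Define
\[
\OPT=\min_{p\in\calD}\tfrac12\|Xp\|^2,\qquad
g(w)=\min_{p\in\calD}w^\T Xp-\tfrac12\|w\|^2 .
\]
Thus $\OPT\le 2$ is half the squared distance between the (reduced) hulls. The
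identity
\begin{equation}\label{eq:square}
w^\T Xp-\tfrac12\|w\|^2=\tfrac12\|Xp\|^2-\tfrac12\|Xp-w\|^2
\end{equation}
shows that $g(w)\le\OPT$ for all $w$. We call $(w,p)\in\R^d\times\calD$ a
\emph{$(1-\e)$-approximation} if
\[
\gap(w,p):=\tfrac12\|Xp\|^2-g(w)\le\e\,\OPT .
\]
Then $g(w)\ge(1-\e)\OPT$, which is the criterion used in~\cite{JHL}, and also
$\frac12\|Xp\|^2\le(1+\e)\OPT$. Appendix~\ref{apd:classifier} shows how to read
off a classifier whose margin, or $\nu$-SVM objective, is within a factor $1-\e$
of the optimum.

Next we smooth $g$. Let $H(p)=\sum_jp_j\log p_j$, so that $-2\log n\le H\le0$ on
$\calD$. For $\gamma>0$ define
\[
\phi(w,p)=w^\T Xp-\tfrac12\|w\|^2+\gamma H(p),\qquad
G(w)=\min_{p\in\calD}\phi(w,p).
\]
Maximizing $G$ is the problem called HM-Saddle or $\nu$-Saddle in~\cite{JHL}.
The inner minimum has an explicit solution. For $a\in\R^m$ with $m\nu\ge1$, let
\begin{equation}\label{eq:pi}
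\pi(a)_j=\min\{\nu,\;c\,e^{-a_j}\},
\end{equation}
where $c>0$ is the least number for which these entries sum to $1$. It exists
because the sum increases continuously from $0$ until it reaches $m\nu$. The
following lemma is proved in Appendix~\ref{apd:weights}.

\begin{lemma}\label{lm:weights}
For all $a,a'\in\R^m$:
\begin{enumerate}
\item[(a)] $\pi(a)$ minimizes $\ip{a}{p}+H(p)$ over $p\in\calD_m$;
\item[(b)] $\|\pi(a)-\pi(a')\|_1\le2\|a-a'\|_\infty$;
\item[(c)] $\pi(a)$ can be computed in $O(m)$ time.
\end{enumerate}
\end{lemma}

Define the \emph{weights} and the \emph{residual} of a direction $w$ by
\[
p(w)=\big(\pi(A^\T w/\gamma),\ \pi(-B^\T w/\gamma)\big),\qquad r(w)=Xp(w)-w .
\]
By part (a), $G(w)=\phi(w,p(w))$. The next lemma, proved in
Appendix~\ref{apd:proofs}, reduces both SVM variants to finding a direction with
a small residual.

\begin{lemma}\label{lm:gap}
For every $w\in\R^d$,
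\[
\max G-G(w)\le\tfrac12\|r(w)\|^2
\quad\text{and}\quad
\gap(w,p(w))\le\tfrac12\|r(w)\|^2+2\gamma\log n .
\]
\end{lemma}

\section{A Coordinate Ascent Algorithm for SVM}

Our algorithm, Smooth-SVC, rotates the data and then increases $G$ along random
coordinates. All proofs for this section are in Appendix~\ref{apd:proofs}.

\topic{Pre-processing} As in~\cite{ALY,JHL}, we first make all entries of $X$
small. Pad the points with zeros so that $d$ is a power of two, and run
Algorithm~\ref{alg:init}. A rotation does not change the problem. At the end we
rotate $w$ back and delete the padded coordinates, which cannot decrease $g(w)$.

\begin{algorithm}[ht]
\caption{Pre-processing}\label{alg:init}
\begin{algorithmic}[1]
\STATE $W\leftarrow$ the orthogonal $d\times d$ Walsh-Hadamard matrix;\quad
$M\leftarrow\sqrt{2\log(4nd)/d}$
\REPEAT
\STATE $D\leftarrow$ a diagonal matrix of independent uniform signs
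\UNTIL{all entries of $WDX$ lie in $[-M,M]$}
\STATE $X\leftarrow WDX$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:rotate}
Algorithm~\ref{alg:init} takes $O(nd\log(2d))$ expected time.
\end{lemma}

From now on $X=[A,-B]$ denotes the rotated matrix, and we set
\[
\kappa=\sqrt{1+8M^2/\gamma},\qquad \alpha=\frac1{d\kappa}\in(0,1).
\]
The analysis of an iteration uses just two properties of $G$.

\begin{lemma}\label{lm:two}
For all $w,w'\in\R^d$ and every coordinate vector $e_i$,
\begin{align}
G(w')&\le G(w)+\ip{r(w)}{w'-w}-\tfrac12\|w'-w\|^2,\label{eq:upper}\\
G\big(w+\kappa^{-2}r_i(w)e_i\big)&\ge G(w)+\frac{r_i(w)^2}{2\kappa^2}.
\label{eq:lower}
\end{align}
\end{lemma}

\topic{Update Rules} We keep two vectors, starting from $w[0]=v[0]=0$. An
iteration moves them slightly toward each other and then corrects one coordinate
of each. See Algorithm~\ref{alg:update}.

\begin{algorithm}[ht]
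\caption{Update Rules of Smooth-SVC}\label{alg:update}
\begin{algorithmic}[1]
\STATE $\bar w\leftarrow(w[t]+\alpha v[t])/(1+\alpha)$,\quad
$\bar v\leftarrow(v[t]+\alpha w[t])/(1+\alpha)$
\STATE Draw $i$ uniformly from $\{1,\dots,d\}$
\STATE $w[t+1]\leftarrow\bar w+\kappa^{-2}r_i(\bar w)e_i$,\quad
$v[t+1]\leftarrow\bar v+\kappa^{-1}r_i(\bar w)e_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:conv}
For every $\gamma>0$, Algorithm~\ref{alg:update} satisfies
\[
\Exp\|r(w[T])\|^2\le8d\kappa^2e^{-T/(d\kappa)},
\qquad\text{where}\quad d\kappa\le d+4\sqrt{d\log(4nd)/\gamma}.
\]
Each iteration can be carried out in $O(n)$ time.
\end{theorem}

In particular, let $\gamma=\e\beta/(2\log n)$ as in~\cite{JHL}. By
Lemma~\ref{lm:gap}, HM-Saddle and $\nu$-Saddle are solved to any inverse
polynomial accuracy in $\tilde O(d+\sqrt{d/(\e\beta)})$ iterations. The second
half of that lemma gives the main theorem.

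\begin{theorem}\label{thm:main}
Let $0<\e<1$ and $0<\beta\le\OPT$. For hard-margin SVM, and for $\nu$-SVM with
any feasible $\nu$, a randomized algorithm finds a $(1-\e)$-approximation in
expected time
\[
\tilde O\big(n(d+\sqrt{d/(\e\beta)})\big).
\]
Its output is always correct, and it does not need $\beta$ as an input.
\end{theorem}

\begin{remark}\label{rm:beta}
In~\cite{JHL}, $\beta$ is described as a ratio of a minimum to a maximum
distance. It enters the analysis through the inequality $\beta\le\OPT$, at the
end of the proof of their Lemma~3, so we take this inequality as the hypothesis.
If the data have diameter $R$ and the (reduced) hulls are at distance $\varrho$,
then translating and scaling gives $\OPT=\frac12(\varrho/R)^2$. The ratio is
therefore one of squared distances. For the unsquared ratio their Lemma~3 fails,
and we make no claim.\footnote{On the line, take positive points $\varrho$ and
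$1$, a negative point $0$, and $\gamma=\e\varrho/(2\log3)$. The maximizer of $G$
satisfies $w^\circ=Xp(w^\circ)\ge1/(1+e^{w^\circ/\gamma})$. If
$w^\circ\le2\varrho$, this gives $2\varrho\ge1/(1+3^{4/\e})$. So for small
$\varrho$ we have $w^\circ>2\varrho$, and then $g(w^\circ)<0$.}
\end{remark}

\section{Distributed SVM}

\topic{Server and Clients Model} The points are divided among $k$ clients, each
of which talks to a server. As in~\cite{JHL}, we count the numbers that are
sent. Every client keeps its own copy of the iterates. An iteration has three
steps.
\begin{enumerate}
\item The server and the clients find the constant $c$ of~\eqref{eq:pi} for each
class. Every client then knows the entries of $p(\bar w)$ for its own points.
\item The server announces $i$, and every client returns its part of the sum
$X_i\,p(\bar w)$.
\item The server announces the total, and every client updates its copy.
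\end{enumerate}

\topic{Communication Complexity} The last two steps cost $O(k)$. So does the
first when $\nu=1$, since then $1/c=\sum_je^{-a_j}$. Appendix~\ref{apd:dist}
shows that it costs $O(k\log n)$ in general, and deduces the following bound.
This is \cite[Theorem~8]{JHL}, where the dependence on $\beta$ is not displayed.

\begin{theorem}\label{thm:comm}
The algorithm of Theorem~\ref{thm:main} can be run on $k$ clients with expected
communication cost $\tilde O(k(d+\sqrt{d/(\e\beta)}))$.
\end{theorem}

\appendix

\section{The Explicit Form of the Weights}\label{apd:weights}

\begin{proof}[Proof of Lemma~\ref{lm:weights}]
Write $\pi=\pi(a)$ and $\pi'=\pi(a')$, with constants $c$ and $c'$.

(a) The objective is convex. For $p\in\calD_m$ we have $\sum_j(p_j-\pi_j)=0$, so
its derivative at $\pi$ in the direction $p-\pi$ is
\[
\sum_j(p_j-\pi_j)\log\frac{\pi_j}{c\,e^{-a_j}} .
\]
In each term, either the logarithm is zero, or it is negative and
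$\pi_j=\nu\ge p_j$. Hence the derivative is nonnegative.

(b) Let $t=\|a-a'\|_\infty$. By symmetry assume $c'\ge c$. Then
$\pi'_j\ge e^{-t}\pi_j$ for all $j$. Both vectors sum to $1$, so
\[
\|\pi-\pi'\|_1=2\sum_j(\pi_j-\pi'_j)_+\le2(1-e^{-t})\le2t .
\]

(c) The function $f(s)=\sum_j\min\{\nu,se^{-a_j}\}$ is nondecreasing and
piecewise affine, with breakpoints $\nu e^{a_j}$. Keep an interval $[l,h]$ with
$f(l)<1\le f(h)$, starting from $[0,\max_j\nu e^{a_j}]$. Call a term
\emph{active} if its breakpoint lies in $(l,h)$. The other terms are affine on
$[l,h]$, and we store only their sum. Evaluate $f$ at the median of the active
breakpoints, and move $l$ or $h$ there. This takes time linear in the number of
active terms~\cite{BFPRT} and at least halves that number. After $O(m)$ time in
total, $f$ is affine on $[l,h]$, and we solve $f(c)=1$.
\end{proof}

\section{Details for the Distributed Algorithm}\label{apd:dist}

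\begin{proof}[Proof of Theorem~\ref{thm:comm}]
We run the search of Lemma~\ref{lm:weights}(c) with a different pivot. Each
client reports the number of its active breakpoints and their median. The server
takes the median of these medians, weighted by the reported numbers. At least a
quarter of the active breakpoints are at most this pivot, and at least a quarter
are at least this pivot. So there are $O(\log n)$ rounds. Each costs $O(k)$,
including the evaluation of $f$, and hence an iteration costs $O(k\log n)$.

By Appendix~\ref{apd:main}, the algorithm makes $\tilde O(1)$ runs in
expectation, each of $\tilde O(d+\sqrt{d/(\e\beta)})$ iterations. A trial of
Algorithm~\ref{alg:init} costs $O(kd)$, and so does computing $r(w)$ after a
run. Computing $g(w)$ and the offset takes one selection and one sum per class
(Appendix~\ref{apd:classifier}). With the same pivot rule this costs
$O(k\log n)$.
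\end{proof}

\section{Missing Proofs}\label{apd:proofs}

\begin{proof}[Proof of Lemma~\ref{lm:gap}]
Let $p=p(w)$. By~\eqref{eq:square}, for every $w'$,
\[
G(w')\le\phi(w',p)\le\tfrac12\|Xp\|^2+\gamma H(p)=G(w)+\tfrac12\|r(w)\|^2 .
\]
This is the first claim. The second follows from the last equality, because
$H\ge-2\log n$ and $G\le g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:rotate}]
For independent uniform signs $\sigma_l$, Hoeffding's inequality~\cite{Hoe}
states that $\Pr[|\sum_l\sigma_la_l|>M]\le2\exp(-M^2/(2\|a\|^2))$. Each entry of
$WDX$ is such a sum with $\|a\|^2\le1/d$. It therefore leaves $[-M,M]$ with
probability at most $1/(2nd)$, and a trial succeeds with probability at least
$1/2$. The fast Walsh-Hadamard transform performs a trial in $O(nd\log(2d))$
time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:two}]
The right side of~\eqref{eq:upper} equals $\phi(w',p(w))$, which is at least
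$G(w')$.

For~\eqref{eq:lower}, let $w'=w+se_i$, $p=p(w)$ and $p'=p(w')$. The entries of
$X^\T w'$ and $X^\T w$ differ by at most $M|s|$. Lemma~\ref{lm:weights}(b),
applied to both classes, gives $\|p'-p\|_1\le4M|s|/\gamma$. Hence
\begin{align*}
G(w')-G(w)&\ge\phi(w',p')-\phi(w,p')
=s\,r_i(w)-\frac{s^2}2+s\,X_i(p'-p)\\
&\ge s\,r_i(w)-\frac{s^2}2-\frac{4M^2s^2}\gamma
=s\,r_i(w)-\frac{\kappa^2s^2}2 .
\end{align*}
Take $s=r_i(w)/\kappa^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{apd:conv}

\begin{proof}
The function $G$ is continuous and $G(w)\le2\|w\|-\frac12\|w\|^2$, so it has a
maximizer $w^\circ$. Write $G^\circ=G(w^\circ)$ and define
\[
\Phi(w,v)=G^\circ-G(w)+\tfrac12\|v-w^\circ\|^2 .
\]
Consider one iteration from $(w,v)$ to $(w^+,v^+)$, and let $r=r(\bar w)$.
Averaging~\eqref{eq:lower} over $i$, and expanding a square, we get
\begin{align}
\Exp[G^\circ-G(w^+)]&\le G^\circ-G(\bar w)-\frac{\|r\|^2}{2d\kappa^2},
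\label{eq:s1}\\
\Exp\,\tfrac12\|v^+-w^\circ\|^2&=\tfrac12\|\bar v-w^\circ\|^2
+\alpha\ip{r}{\bar v-w^\circ}+\frac{\|r\|^2}{2d\kappa^2}.\label{eq:s2}
\end{align}
Line~1 of Algorithm~\ref{alg:update} implies
\[
\bar w=(1-\alpha)w+\alpha\bar v,\qquad \bar v=(1-\alpha)v+\alpha\bar w .
\]
Apply~\eqref{eq:upper} at $\bar w$ to the points $w$ and $w^\circ$, with weights
$1-\alpha$ and $\alpha$, and use the first identity. Then apply convexity of the
squared norm to the second identity. This gives
\begin{align}
(1-\alpha)G(w)+\alpha G^\circ&\le G(\bar w)-\alpha\ip{r}{\bar v-w^\circ}
-\tfrac\alpha2\|\bar w-w^\circ\|^2,\label{eq:s3}\\
\tfrac12\|\bar v-w^\circ\|^2&\le\tfrac{1-\alpha}2\|v-w^\circ\|^2
+\tfrac\alpha2\|\bar w-w^\circ\|^2.\label{eq:s4}
\end{align}
When we add \eqref{eq:s1}--\eqref{eq:s4}, all terms containing $r$, $\bar w$ or
$\bar v$ cancel. What remains is
\[
\Exp\,\Phi(w^+,v^+)\le(1-\alpha)\Phi(w,v).
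\]

Averaging~\eqref{eq:lower} over $i$ also shows that
$\|r(w)\|^2\le2d\kappa^2(G^\circ-G(w))$ for every $w$. In particular
$r(w^\circ)=0$, so $\|w^\circ\|\le2$. By~\eqref{eq:upper},
$\Phi(0,0)\le\ip{r(0)}{w^\circ}\le4$. Therefore
\[
\Exp\|r(w[T])\|^2\le2d\kappa^2\,\Exp\,\Phi(w[T],v[T])\le8d\kappa^2e^{-\alpha T}.
\]
The bound on $d\kappa$ follows from $(d\kappa)^2=d^2+16d\log(4nd)/\gamma$.

It remains to bound the time. Line~1 preserves $w+v$ and multiplies $w-v$ by
$\lambda=(1-\alpha)/(1+\alpha)>0$. So we represent the iterates as
\[
w[t]=u+\lambda^tz,\qquad v[t]=u-\lambda^tz,
\]
and store $u$, $z$, $X^\T u$, $X^\T z$ and $\lambda^t$. Line~1 changes only the
scalar $\lambda^t$. In $O(n)$ time we obtain $X^\T\bar w$, then $p(\bar w)$ by
Lemma~\ref{lm:weights}(c), and then $r_i(\bar w)=X_i\,p(\bar w)-\bar w_i$.
Line~3 changes only $u_i$ and $z_i$, so $X^\T u$ and $X^\T z$ change by
multiples of the row $X_i$. This also takes $O(n)$ time.
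\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apd:main}

\begin{proof}
Run Algorithm~\ref{alg:init}. Given a trial value $\hat\beta\in(0,1]$, set
\[
\gamma=\frac{\e\hat\beta}{4\log n},\qquad
T=\Big\lceil d\kappa\log\frac{16d\kappa^2}{\e\hat\beta}\Big\rceil
=\tilde O\Big(d+\sqrt{d/(\e\hat\beta)}\Big).
\]
By Theorem~\ref{thm:conv} and Markov's inequality, $w=w[T]$ satisfies
$\|r(w)\|^2\le\e\hat\beta$ with probability at least $1/2$. We test this in
$O(nd)$ time and repeat the run until it holds. Lemma~\ref{lm:gap} then gives
$\gap(w,p(w))\le\e\hat\beta$.

Do this for $\hat\beta=1,\frac12,\frac14,\dots$, and return $(w,p(w))$ as soon
as $g(w)\ge\hat\beta$. This test takes $O(nd)$ time
(Appendix~\ref{apd:classifier}). When it succeeds we have $\hat\beta\le\OPT$, so
the output is a $(1-\e)$-approximation. It must succeed once
$\hat\beta\le\OPT/2$, because then $g(w)\ge\OPT-\e\hat\beta\ge\hat\beta$. Hence
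there are $O(\log(4/\beta))$ trial values, each at least $\beta/4$. Each takes
$O(nT+nd)$ expected time, and the theorem follows.
\end{proof}

\subsection{From a Direction to a Classifier}\label{apd:classifier}

For completeness we recall the standard link between $g$ and the two quadratic
programs. Let $\mu(w)=\min_{p\in\calD}w^\T Xp=g(w)+\frac12\|w\|^2$. For
$a\in\R^m$, $p\in\calD_m$ and $s\in\R$,
\begin{equation}\label{eq:quantile}
\ip{a}{p}=s-\sum_jp_j(s-a_j)\ge s-\nu\sum_j(s-a_j)_+ .
\end{equation}
Equality holds when $s$ is the $\lceil1/\nu\rceil$th smallest entry of $a$ and
$p$ fills the smallest entries first. So $\mu(w)$ and $g(w)$ can be computed
from $X^\T w$ by one selection and one sum per class. Now suppose that
$g(w)\ge(1-\e)\OPT>0$.

\topic{Hard-margin SVM} The widest separating slab with normal $w$ has width
$\mu(w)/\|w\|$. By the AM-GM inequality this is at least
$\sqrt{2g(w)}\ge(1-\e)\sqrt{2\OPT}$. No separating slab is wider than the
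distance $\sqrt{2\OPT}$ between the hulls.

\topic{$\nu$-SVM} Fix a normal vector $w'$. Apply~\eqref{eq:quantile} to
$A^\T w'$ with $s=\rho+b$, and to $-B^\T w'$ with $s=\rho-b$. It follows that
the largest feasible value of $2\rho-\nu\sum_j\delta_j$ is $\mu(w')$, and the
two selections give the best $b$ and $\rho$. The best objective for $w'$ is thus
\[
\tfrac12\|w'\|^2-\tfrac12\mu(w')=-\tfrac14g(2w')\ge-\tfrac14\OPT .
\]
The choice $w'=w/2$ achieves at most $-\frac14(1-\e)\OPT$.

\section{Supplementary Material: Convergence of Saddle-SVC}\label{apd:saddle}

Here we prove \cite[Theorem~6]{JHL} for the original iteration. Unlike the proof
above, this one follows the primal-dual pattern of~\cite{ZX,ALY}, in condensed
form. Let $V_p(p')=\sum_jp'_j\log(p'_j/p_j)$. We use Pinsker's inequality,
$\|\eta'-\eta\|_1^2\le2V_\eta(\eta')$ for probability vectors $\eta,\eta'$.

The parameters are those of~\cite{JHL}, with $q=2\sqrt{\log(4nd)}$:\footnote{In
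\cite{JHL} the value is given as $q=O(\sqrt{\log n})$. We have $\log(nd)$
because the union bound in Lemma~\ref{lm:rotate} is over $nd$ entries.}
\[
\tau=\frac1{2q}\sqrt{\frac d\gamma},\qquad\sigma=\gamma\tau,\qquad
N=d+\frac d{2\sigma}=d+q\sqrt{\frac d\gamma},\qquad\theta=1-\frac1N .
\]
Note that $\sigma\tau=1/(8M^2)$. Initially $w=0$, and both the current weights
$p$ and the previous weights $p^-$ are uniform on each class. An iteration draws
$i$ uniformly, leaves the other coordinates of $w$ unchanged, and sets
\begin{align*}
w_i^+&=\frac{w_i+\sigma X_i(p+\theta(p-p^-))}{1+\sigma},\qquad\Delta=w^+-w,\\
p^+&=\arg\min_{p'\in\calD}\Big\{(w+d\Delta)^\T Xp'+\gamma H(p')
+\frac d\tau V_p(p')\Big\}.
\end{align*}

\begin{theorem}\label{thm:saddle}
An iteration of Saddle-SVC can be carried out in $O(n)$ time, and
\[
\Exp\big[\|w[T]-w^\circ\|^2+\gamma V_{p[T]}(p^\circ)\big]
\le4N(1+\gamma\log n)\,e^{-T/(2N)},
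\]
where $w^\circ$ maximizes $G$ and $p^\circ=p(w^\circ)$.
\end{theorem}

\begin{proof}
The objective that defines $p^+$ is a linear function plus $(\gamma+d/\tau)H$.
By Lemma~\ref{lm:weights}, $p^+$ has positive entries and can be found in $O(n)$
time. Recall from Appendix~\ref{apd:conv} that $w^\circ=Xp^\circ$. Put
\[
u=w-w^\circ,\qquad z=X(p-p^\circ),\qquad s=X(p-p^-),
\]
and mark their values after the iteration by $+$.

The update of $w$ reads $u_i^++\Delta_i/\sigma=(z+\theta s)_i$. Multiply by
$d\,u_i^+$, use $2\Delta_iu_i^+=\|u^+\|^2-\|u\|^2+\|\Delta\|^2$ and
$(u_i^+)^2=\|u^+\|^2-\|u\|^2+u_i^2$, and average over $i$. We get
\begin{equation}\label{eq:primal}
\Exp\Big[N\|u^+\|^2+\frac d{2\sigma}\|\Delta\|^2\Big]
=\theta N\|u\|^2+\Exp\ip{z+\theta s}{u+d\Delta}.
\end{equation}
Adding the first-order optimality conditions of $p^+$ and $p^\circ$, each tested
at the other point, gives
\[
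\ip{z^+}{u+d\Delta}+\gamma\Big\langle\log\frac{p^+}{p^\circ},\,p^+-p^\circ\Big\rangle
+\frac d\tau\Big\langle\log\frac{p^+}p,\,p^+-p^\circ\Big\rangle\le0 .
\]
The second inner product is at least $V_{p^+}(p^\circ)$. The third equals
$V_p(p^+)+V_{p^+}(p^\circ)-V_p(p^\circ)$. Pinsker's inequality for the two
classes gives $\|s^+\|_\infty^2\le4M^2V_p(p^+)$. Since $z^+=z+s^+$, we obtain
\begin{equation}\label{eq:dual}
\Big(\gamma+\frac d\tau\Big)V_{p^+}(p^\circ)+2d\sigma\|s^+\|_\infty^2
\le\frac d\tau V_p(p^\circ)-\ip{z+s^+}{u+d\Delta}.
\end{equation}
The inner products in \eqref{eq:primal} and \eqref{eq:dual} combine to
\[
\ip{\theta s-s^+}{u+d\Delta}
=\theta\ip su-\ip{s^+}{u^+}+\ip{\theta ds-(d-1)s^+}{\Delta}.
\]
Since $\Delta$ is supported on one coordinate, the last term is at most
\[
\frac d{2\sigma}\|\Delta\|^2+\theta d\sigma\|s\|_\infty^2
+d\sigma\|s^+\|_\infty^2 .
\]
With $Q=N\|u\|^2+\ip su+d\sigma\|s\|_\infty^2$, the sum of \eqref{eq:primal} and
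the expectation of \eqref{eq:dual} therefore yields
\[
\Exp\Big[Q^++\Big(\gamma+\frac d\tau\Big)V_{p^+}(p^\circ)\Big]
\le\theta Q+\frac d\tau V_p(p^\circ).
\]
We have $Q\ge\|u\|^2$, because
$|\ip su|\le d\sigma\|s\|_\infty^2+\|u\|^2/(4\sigma)$. Also
$\gamma+d/\tau\le2N\gamma$. So each iteration multiplies the expectation of
$Q+(\gamma+d/\tau)V_p(p^\circ)$ by at most $1-1/(2N)$. Initially $Q\le4N$ and
$V_p(p^\circ)\le2\log n$, which proves the theorem.
\end{proof}

Finally, let $f$ be either $g$ or $G$. Then $f(w)+\frac12\|w\|^2$ is a minimum of
$2$-Lipschitz functions, and $\|w^\circ\|\le2$. Hence
\[
f(w^\circ)-f(w)\le4\|w-w^\circ\|+\tfrac12\|w-w^\circ\|^2 .
\]
For $\gamma=\e\beta/(2\log n)$, Theorem~\ref{thm:saddle} now gives
$\Exp[f(w^\circ)-f(w[T])]\le\e\beta\le\e\,\OPT$ after
$T=\tilde O(d+\sqrt{d/(\e\beta)})$ iterations. This is the conclusion of
\cite[Theorem~6]{JHL}.

\end{document}
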